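# A Rate Lower Bound for Dithered Scalar Quantization with Arbitrary Oversampling, Feedback, and Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**—At high resolution, entropy-coded scalar quantization needs 0.255 bit per dimension more than the rate-distortion function, a loss of 1.53 dB. We ask how much of this can be recovered by oversampling and nonlinear reconstruction. The encoder may apply subtractively dithered uniform quantizers to any number of linear functionals of the source, chosen adaptively from earlier outputs. All indices are coded jointly and losslessly, and the decoder is arbitrary. For log-concave sources in any dimension, we prove that the high-resolution loss under mean-squared error is at least $\frac12\log_2(e/2)\approx0.221$ bit. Thus only about 0.20 dB can be recovered. For equal-norm tight frames and a white Gaussian source, optimal reconstruction keeps the high-resolution loss below an absolute constant at every oversampling ratio. Without dither, for the same source and a frame that stays fixed as the step size shrinks, the loss is at least 0.221 bit for almost every frame and at least 0.053 bit for every frame without parallel vectors.

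**Index Terms**—Consistent reconstruction, dithered quantization, entropy coding, frames, log-concavity, space-filling loss.

## I. INTRODUCTION

A scalar quantizer applied to the coordinates of a vector divides space into cubes. For its volume, a cube has a larger second moment than a ball, and at high resolution this costs $\frac12\log_2(\pi e/6)\approx0.255$ bit per dimension [2]. Scalar quantizers can produce other cells, however. If $x\in\mathbb R^r$ is measured along $n>r$ directions, each cell is an intersection of many slabs, and such a polytope can be very close to a ball.

With subtractive dither, the measurements take the form

$$y_k=a_k'x+e_k,\qquad 1\le k\le n, \tag{1}$$

where the $e_k$ are independent and uniform on $[-\frac12,\frac12]$ and the step size is absorbed into $a_k$. (Primes denote transposes, and logarithms are natural unless marked otherwise.) Zamir and Feder [4] studied entropy coding of such oversampled data with linear reconstruction. Rangan and Goyal [1] showed that the bounds on $e_k$ can be used to reduce the squared error from order $1/n$ to nearly $1/n^2$. They inferred that nonlinear decoding would improve the rate-distortion performance found in [4], but did not determine by how much.

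The decay of the mean-squared error (MSE) does not settle this, because the entropy of the data also grows with $n$. What matters for compression is the distance from Shannon's bound. In particular, could a well-chosen frame and an optimal decoder do the work of a vector quantizer?

We show that with dither they cannot, even if the measurements are chosen by feedback. The Shannon lower bound states that rate $R$ and distortion $D$ per dimension satisfy $R\ge h(x)/r-\frac12\log(2\pi eD)$. For log-concave sources and every dithered scalar system, we replace $2\pi e\approx17.08$ by $4\pi\approx12.57$, up to an explicit term that vanishes with $D$. Quantizing each coordinate once already attains the constant 12.

### A. Summary of Contribution

The main result is Theorem 2. It is nonasymptotic, and it does not depend on the number of measurements, the rule that selects them, or the decoder. It rests on Theorem 1, a sharp inequality between the entropy of dithered measurements and the variance that they remove.

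Theorem 3 treats fixed frames. It restates the lower bound as an inequality for sections of a cube, and it gives an absolute upper bound on the high-resolution loss of equal-norm tight frames. Theorem 4 removes the dither for fixed frames at high resolution.

Three limitations should be noted. We do not determine where between $4\pi$ and 12 the best constant lies. We assume that every quantizer index is conveyed to the decoder, since an encoder allowed to merge cells can imitate any vector quantizer. Finally, Theorem 4 makes no claim about undithered frames that change with the distortion.

### B. Related Work

Entropy-coded dithered quantization goes back to Ziv [3]. It has been combined with oversampling in [4] and with prediction in [6]. For a fixed frame and least squares reconstruction, optimality of the constant 12 follows from the generalized entropy power inequality of Zamir and Feder [5]. That argument needs a linear decoder, whose MSE can exceed the optimal MSE by an unbounded factor.

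For nonlinear decoders, the bounds in [1], [7]–[10] relate the error to the number of measurements. The benefit of jointly coding oversampled data is studied in [11]. Goyal [12] computed both entropy and distortion for parallel dithered quantizers when $r=1$, and Baccelli and O'Reilly [13] studied compression by isotropic Poisson hyperplanes in high dimension. We know of no earlier bound that keeps all frames and all decoders a fixed distance from the rate-distortion function, uniformly in the dimension.

Theorem 1 improves, for dithered quantizers, a consequence of Talagrand's transportation inequality [14], [15]. Its proof uses Fathi's Stein kernel [16], which is built from the moment measures of [17]. We also use standard identities for Gaussian channels [18]. Theorem 4 draws on the asymptotic whiteness of quantization errors [19] and on Lewis's normalization of a set of vectors [20].

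## II. ENCODER MODEL AND RATE LOWER BOUND

Let $x\in\mathbb R^r$ be a random vector with density $p$.

*Assumption 1:* The encoder computes finitely many indices

$$m_k=\lfloor a_k'x+b_k+\theta_k\rfloor,\qquad 1\le k\le n, \tag{2}$$

where

a) the dithers $\theta_k$ are independent, uniform on $[0,1)$, independent of $x$, and known to the decoder; and

b) $a_k\in\mathbb R^r$ and $b_k\in\mathbb R$ are measurable functions of the history $T_{k-1}=(\theta_j,m_j)_{j<k}$.

Constant $a_k$ and $b_k=0$ give (1). The offsets $b_k$ allow for prediction and noise shaping, and the dependence of $a_k$ on the history allows adaptive directions and step sizes. The encoder can stop early by setting $a_k=0$.

A decoder is any function $\hat x=\hat x(T_n)$. Writing $m$ and $\theta$ for the full sequences, we define

$$R=\frac1rH(m\mid\theta),\qquad D=\frac1rE\|x-\hat x\|^2 .$$

Every uniquely decodable code for the indices has expected length at least $rR$.

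We call $x$ *$s$-strongly log-concave* if $p(x)e^{s\|x\|^2/2}$ is log-concave. This property is preserved when $x$ is conditioned to lie in a convex set.

*Theorem 1:* Suppose that $x$ is $s$-strongly log-concave for some $s>0$. Under Assumption 1,

$$H(m\mid\theta)\ \ge\ s\left(E\|x-Ex\|^2-E\|x-E[x\mid T_n]\|^2\right). \tag{3}$$

*Proof:* See Appendix A. □

For an unrestricted encoder, the transportation inequality gives (3) with $s/2$ in place of $s$. Dither doubles the constant, and Appendix A shows that it cannot be increased further. At high rate (3) is weak when applied directly. We apply it instead to the conditional law of $x$ given a noisy copy whose noise variance equals the distortion.

*Assumption 2:* $E\|x\|^2<\infty$, and $p(x)e^{-\kappa\|x\|^2/2}$ is log-concave for some $\kappa\ge0$.

Every log-concave source satisfies this with $\kappa=0$. Let $z\sim N(0,I)$ be independent of everything else. Let $J_D=E\|\nabla\log p_g(g)\|^2$ be the Fisher information of $g=x+\sqrt D\,z$, where $p_g$ is the density of $g$.

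*Theorem 2:* Under Assumptions 1 and 2, every decoder satisfies

$$R\ \ge\ \frac{h(x)}r-\frac12\log(4\pi D)-\frac D2\left(\kappa+\frac{J_D}r\right). \tag{4}$$

If $x\sim N(0,I)$ and $D<1$, then

$$R-\frac12\log\frac1D\ \ge\ \frac1{1+D}-\frac12+\frac12\log\frac{1+D}2 . \tag{5}$$

The right side of (5) is positive and is at least $\frac12\log(e/2)-D/2$.

*Proof:* See Appendix B. □

The last term of (4) tends to zero with $D$. For a source with independent and identically distributed components, this term does not depend on $r$. The bound is then uniform over all dimensions and encoders, including those that vary with $D$.

## III. FIXED FRAMES AT HIGH RESOLUTION

Let $A$ be an $n\times r$ matrix of rank $r$ with nonzero rows $a_k'$. Take $x\sim N(0,\sigma^2I)$ and $m=\lfloor Ax+\theta\rfloor$, and use the conditional mean as the decoder. Define the *loss*

$$\mathcal L_\sigma=R-\tfrac12\log(\sigma^2/D).$$

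Letting $\sigma\to\infty$ is equivalent to shrinking the step size.

If $\xi$ is the fractional part of $Ax+\theta$, the cell containing $x$ is $x+K(\xi)$, where

$$K(\xi)=\{w\in\mathbb R^r:\ \xi+Aw\in[0,1)^n\}.$$

Up to a fixed linear map, these sets are the sections of the unit cube parallel to the range of $A$. Let $\operatorname{Cov}K$ denote the covariance of the uniform law on $K$. With $\xi$ uniform on the cube, put

$$Q(A)=E\operatorname{Cov}K(\xi),\qquad G(A)=\frac{\frac1r\operatorname{tr}Q(A)}{\exp\left(\frac2rE\log\operatorname{vol}K(\xi)\right)} .$$

This is the normalized second moment of the partition. For example, $G(I)=1/12$.

*Theorem 3:* With dither as in Assumption 1a), $\mathcal L_\sigma\to\frac12\log(2\pi e\,G(A))$ as $\sigma\to\infty$. Moreover,

a) $G(A)\ge1/(4\pi)$ for every $A$; and

b) there is an absolute constant $C$ such that $G(A)\le C$ whenever the rows of $A$ have equal norms and $A'A$ is a multiple of $I$.

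*Proof:* See Appendix C. □

Now let $\theta$ be any fixed vector, so that there is no dither and $R=H(m)/r$.

*Theorem 4:* Fix $A$ and $\theta$.

a) If the vectors $a_k$ are linearly independent over the rationals, as they are for almost every $A$, then

$$\liminf_{\sigma\to\infty}\mathcal L_\sigma\ge\tfrac12\log(e/2).$$

b) If no two of the $a_k$ are parallel, then

$$\liminf_{\sigma\to\infty}\mathcal L_\sigma\ge\frac12\log\left(1+\frac{3(\log5)^2}{32\pi}\right),$$

which exceeds 0.053 bit.

*Proof:* See Appendix D. □

Part b) includes frames with arithmetic structure, such as integer matrices, for which the quantization errors need not become jointly independent. For an equal-norm frame with a common symmetric quantizer, parallel vectors give duplicate information. They can be deleted, so the hypothesis of b) is then no restriction.

## IV. A NUMERICAL COMPARISON

The table compares the bounds with several known partitions. The lattice values are from [21]. The last two rows are obtained by repeating each coordinate with independent dithers, the case studied in [12].

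| Partition or bound | $G$ | Loss (bits) |
|---|---|---|
| Shannon limit | 0.0585 | 0 |
| Bound of Theorem 4b) | 0.0631 | 0.054 |
| Body-centered cubic lattice, $r=3$ | 0.0785 | 0.212 |
| **Bound of Theorems 2, 3a), and 4a)** | **0.0796** | **0.221** |
| Hexagonal lattice, $r=2$ | 0.0802 | 0.227 |
| Each coordinate quantized once | 0.0833 | 0.255 |
| Each coordinate quantized twice | 0.1133 | 0.476 |
| Limit of many repetitions | 0.2147 | 0.937 |

The bound is already substantial at moderate rates. At distortions for which the Gaussian rate-distortion function equals 1, 2, and 3 bits, (5) gives losses of at least 0.093, 0.180, and 0.210 bit.

## V. IMPLICATIONS FOR SOURCE CODING

Consider an equal-norm tight frame with dither at high resolution. With least squares reconstruction, the loss is at least $\frac12\log(n/r)$ minus an absolute constant (see Appendix C). Theorem 3b) shows that optimal reconstruction removes this growth in every dimension. This confirms, for scalar quantizers and the optimal decoder, the improvement anticipated in [1].

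Theorem 2 shows where the improvement ends. Relative to quantizing each coordinate once, oversampling, feedback, and nonlinear decoding together gain at most $10\log_{10}(\pi/3)\approx0.20$ dB at high resolution. For a white Gaussian source and small enough $D$, the entropy-coded body-centered cubic lattice in three dimensions outperforms every system satisfying Assumption 1 in every dimension.

There is also an interpretation in terms of estimation. The quantity $rR$ is the mutual information between $x$ and the data. If the noise in (1) were Gaussian, a white Gaussian source could be estimated to distortion $D$ from exactly the amount of information that Shannon's bound requires. With uniform noise, every measurement design must collect more.

## VI. CONCLUSION

For log-concave sources, dithered scalar quantization retains at least 1.33 dB of the 1.53 dB high-resolution loss, however the linear measurements are selected and decoded. For a white Gaussian source, a smaller positive loss persists without dither for every fixed frame that has no parallel vectors.

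We conjecture that $G(A)\ge1/12$ for all $A$. Our argument is not tight even for $A=I$, so a proof would need a further idea. It would also be useful to extend Theorem 1 to the dithered lattice quantizers considered in [1] and [4].

## APPENDIX A
## PROOF OF THEOREM 1

We build a dithered quantizer by repeated bisection. Lemma 1 bounds the entropy of one bisection from below. Lemma 2 is used to bound the variance it removes from above by the same quantity.

Let $U$ be a real random variable with log-concave density $f$, and let $\eta(v)=-v\log v$. For $\Delta>0$, define

$$P_\Delta(u)=\Pr(u\le U<u+\Delta),\qquad \Psi(\Delta)=\int\eta(P_\Delta(u))\,du .$$

The integral is finite because $f$ has exponential tails. A quantizer with step $\Delta$ and a uniformly distributed offset has conditional output entropy $H_\Delta=\Psi(\Delta)/\Delta$. Let $c_\Delta(u)=E[U\mid u\le U<u+\Delta]$, and put

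$$L(\Delta)=\int f(b)\,[c_\Delta(b)-c_\Delta(b-\Delta)]\,db .$$

*Lemma 1:* $H_\Delta-H_{2\Delta}\ge L(\Delta)/(2\Delta)$.

*Proof:* Define $W(d)=-E\log P_d(U-d)$. This function is nonincreasing, since $P_d(u-d)$ is the probability of $[u-d,u)$. The derivative of $\eta(v)+v$ is $-\log v$, so

$$\eta(P_\Delta(u))+P_\Delta(u)=-\int_0^\Delta f(u+t)\log P_t(u)\,dt .$$

Integrate over $u$, using $\int P_\Delta=\Delta$ and Tonelli's theorem:

$$\Psi(\Delta)+\Delta=\int_0^\Delta W(t)\,dt . \tag{6}$$

In particular, $W$ is finite on $(0,\infty)$.

Next write $P=P_\Delta$, and use a dot for differentiation in $u$. On the open interval where $P>0$, we have $c_\Delta(u)=u+N(u)/P(u)$, where

$$N(u)=\int_u^{u+\Delta}(v-u)f(v)\,dv .$$

Almost everywhere, $\dot P=f(u+\Delta)-f(u)$ and $\dot N=\Delta f(u+\Delta)-P$. Also $0\le N\le\Delta P$, so $N\log P$ tends to zero at both ends of the interval. Integration by parts gives

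$$L(\Delta)=-\int\dot P\,c_\Delta=\int P+\int\dot N\log P=\Delta-\Delta W(\Delta)+\Psi(\Delta). \tag{7}$$

By (6), the monotonicity of $W$, and (7),

$$\Psi(2\Delta)-\Psi(\Delta)\le\Delta\,(W(\Delta)-1)=\Psi(\Delta)-L(\Delta).$$

Rearranging and dividing by $2\Delta$ proves the lemma. □

We need the following result of Fathi [16, Sec. 2]. Suppose $x$ has a smooth positive density $e^{-V}$ with $\nabla^2V\succeq sI$, where $s>0$. Then there is a symmetric matrix field $\tau$ with $0\preceq\tau\preceq I/s$ such that

$$E[(x-Ex)\,\varphi(x)]=E[\tau(x)\nabla\varphi(x)] \tag{8}$$

for every smooth bounded $\varphi$ with bounded gradient.

*Lemma 2:* Let $x$ be $s$-strongly log-concave, and let $U=a'x$ have log-concave density $f$. Suppose the events $U\ge b$ and $U<b$ have positive probabilities $\pi_+$ and $\pi_-$. Let $\mu_+$ and $\mu_-$ be the corresponding conditional means of $x$. Then

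$$s\,\pi_+\pi_-\|\mu_+-\mu_-\|^2\le f(b)\,a'(\mu_+-\mu_-).$$

*Proof:* Let $\phi$ be smooth, bounded, and nondecreasing, with bounded derivative $\dot\phi$. Put $w=E[(x-Ex)\phi(U)]$.

Suppose first that the density of $x$ is smooth and positive. By (8), $w=E[\dot\phi(U)\,\tau a]$. Since $\dot\phi\ge0$ and $s\tau^2\preceq\tau$, the Cauchy–Schwarz inequality gives

$$s\|w\|^2\le s\,E[\dot\phi(U)]\,E[\dot\phi(U)\|\tau a\|^2]\le E[\dot\phi(U)]\;a'w . \tag{9}$$

In general, $x+\sqrt\epsilon\,z$ has a smooth positive density and is $s/(1+\epsilon s)$-strongly log-concave. Applying (9) to this vector and letting $\epsilon\to0$ shows that $s\|w\|^2\le E[\dot\phi(U)]\,a'w$ still holds.

Now let $\phi$ tend to the unit step at $b$. The point $b$ is interior to the support of $f$, so $f$ is continuous there and $E\dot\phi(U)\to f(b)$. Also $w\to\pi_+\pi_-(\mu_+-\mu_-)$. Dividing by $\pi_+\pi_-$ completes the proof. □

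*Lemma 3:* Theorem 1 holds when $n=1$.

*Proof:* We may assume that $Ex=0$ and $a=a_1\ne0$. The variable $U=a'x$ has a log-concave density $f$.

Call the thresholds of the given quantizer the grid of level 0. Form the grid of level $j+1$ by keeping every second threshold of level $j$, with the parity chosen by an independent fair coin. Level $j$ then has step $2^j$ and a uniformly distributed offset. Let $\hat x_j$ be the conditional mean of $x$ given all the grids and the level-$j$ interval containing $U$. Then $\hat x_0=E[x\mid T_1]$, and since the partitions are nested,

$$E\|\hat x_0\|^2=\sum_{j<l}E\|\hat x_j-\hat x_{j+1}\|^2+E\|\hat x_l\|^2 . \tag{10}$$

Let $\Delta=2^j$. The intervals of level $j+1$ have the form $[b-\Delta,b+\Delta)$, and their midpoints $b$ have intensity $1/(2\Delta)$. Such an interval contains $U$ with probability $\Pi(b)=P_{2\Delta}(b-\Delta)$. Conditioned on this event, $x$ is $s$-strongly log-concave and $U$ has density $f(b)/\Pi(b)$ at $b$.

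Learning which half contains $U$ changes the conditional mean of $x$ by $\pi_+\pi_-\|\mu_+-\mu_-\|^2$ in mean square. There is no change if either half has probability zero. Lemmas 2 and 1 therefore give

$$
\begin{aligned}
s\,E\|\hat x_j-\hat x_{j+1}\|^2&\le\frac1{2\Delta}\int\Pi(b)\,\frac{f(b)}{\Pi(b)}\,[c_\Delta(b)-c_\Delta(b-\Delta)]\,db\\
&=\frac{L(\Delta)}{2\Delta}\le H_\Delta-H_{2\Delta}.
\end{aligned}
\tag{11}
$$

The last term of (10) vanishes as $l\to\infty$. To see this, fix a large $\rho$. With probability at least $1-2\rho/2^l$, a single level-$l$ interval contains $[-\rho,\rho]$. For such a grid, $Ex=0$ and Cauchy–Schwarz bound the mean of $\|\hat x_l\|^2$ by

$$E\big[\|x\|^2\mathbf 1_{\{|U|>\rho\}}\big]\big/\Pr(|U|\le\rho).$$

For any other grid the mean is at most $E\|x\|^2$. Let $l\to\infty$ and then $\rho\to\infty$.

Summing (11) over $j$ now gives $sE\|\hat x_0\|^2\le H_1$, which is (3). □

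For general $n$, conditioning on $T_{k-1}$ fixes $a_k$ and $b_k$ and restricts the law of $x$ to an intersection of slabs. This conditional law is $s$-strongly log-concave, and $\theta_k$ remains uniform and independent of $x$. By Lemma 3,

$$s\,E\big\|E[x\mid T_k]-E[x\mid T_{k-1}]\big\|^2\le H(m_k\mid T_{k-1},\theta_k).$$

Sum over $k$. By orthogonality of martingale increments, the left sides add up to the right side of (3). The dithers after time $k$ are independent of $(x,T_k)$, so the right sides add up to $H(m\mid\theta)$. This proves the theorem.

We record one further estimate. Let $F$ be the distribution function of a log-concave $U$. The function $v\mapsto\eta(1-v)$ is concave and vanishes at zero, so it is subadditive. Hence $\eta(P_\Delta(u))\le\eta(1-F(u))+\eta(F(u+\Delta))$. Integration by parts and Cauchy–Schwarz give

$$\Psi(\Delta)\le\int[\eta(F)+\eta(1-F)]=E\left[U\log\frac{F(U)}{1-F(U)}\right]\le\frac\pi{\sqrt3}\sqrt{\operatorname{Var}U}, \tag{12}$$

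since the logarithm is a standard logistic variable.

For $x=U\sim N(0,1)$, Gaussian integration by parts shows that the expectation in (12) equals $\int f^2/(F(1-F))$. By Fatou's lemma, the variance removed by a quantizer of step $\Delta\to\infty$ is at least $(1-o(1))/\Delta$ times the same integral. The constant in (3) is therefore optimal.

## APPENDIX B
## PROOF OF THEOREM 2

If $\kappa D\ge1$, then (4) follows from the Shannon lower bound, because $\frac12\log(e/2)<\frac12$. Assume $\kappa D<1$, and let $g=x+\sqrt D\,z$. We split the entropy as

$$rR=I(g;m\mid\theta)+H(m\mid g,\theta). \tag{13}$$

The vector $g$ is independent of $\theta$, and $E\|g-\hat x\|^2=2rD$. The maximum entropy property of the Gaussian law gives

$$I(g;m\mid\theta)=h(g)-h(g\mid T_n)\ge h(g)-\frac r2\log(4\pi eD). \tag{14}$$

Given $g$, the density of $x$ is proportional to $p(x)e^{-\|x-g\|^2/(2D)}$. It is $(1/D-\kappa)$-strongly log-concave, and Assumption 1 continues to hold under this conditioning. The standard relation between Fisher information and estimation error [18] gives

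$$E\|x-E[x\mid g]\|^2=rD-D^2J_D .$$

Since $z$ is independent of $x-\hat x$,

$$E\|x-E[x\mid g,T_n]\|^2\le E\left\|x-\frac{g+\hat x}2\right\|^2=\frac{rD}2 .$$

Apply Theorem 1 for each value of $g$ and average:

$$H(m\mid g,\theta)\ge(1-\kappa D)\left(\frac r2-DJ_D\right)\ge\frac r2-DJ_D-\frac{\kappa Dr}2 . \tag{15}$$

De Bruijn's identity states that $\frac d{dv}h(x+\sqrt v\,z)=J_v/2$, and $J_v$ is nonincreasing in $v$. Since also $h(x+\sqrt v\,z)\ge h(x)$ for every $v>0$,

$$h(g)\ge h(x)+DJ_D/2 . \tag{16}$$

Substituting (14)–(16) into (13) proves (4). The finite second moment implies $h(g)\to h(x)$ as $D\to0$, so (16) also shows that $DJ_D\to0$.

For $x\sim N(0,I)$, we have $\kappa=0$, $J_D=r/(1+D)$, and $h(g)=\frac r2\log(2\pi e(1+D))$. Then (13)–(15) give (5). The right side of (5) vanishes at $D=1$ and tends to $\frac12\log(e/2)$ as $D\to0$. Its derivative, $(D-1)/(2(1+D)^2)$, lies in $(-\frac12,0)$ for $0<D<1$. This proves the last assertion.

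## APPENDIX C
## PROOF OF THEOREM 3

The section of the cube through $\xi$ has volume $\det(A'A)^{1/2}\operatorname{vol}K(\xi)$. By Fubini's theorem, the mean reciprocal volume of this section equals the volume of the projection of the cube onto the orthogonal complement of the range of $A$. This projection is a zonotope. Its volume is the sum of the absolute maximal minors of an $(n-r)\times n$ matrix with orthonormal rows. The Cauchy–Binet formula and Cauchy–Schwarz give

$$E\,\frac1{\operatorname{vol}K(\xi)}\le\binom nr^{1/2}\det(A'A)^{1/2}. \tag{17}$$

The diameters of the sets $K(\xi)$ are bounded by a constant $d$ depending only on $A$. Together with (17), this shows that $E\log\operatorname{vol}K(\xi)$ is finite.

Over the cell $x+K(\xi)$, the logarithm of the source density varies by at most $d(2\|x\|+d)/\sigma^2$. This tends to zero in mean. Consequently, with or without dither,

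$$h(x\mid m,\theta)-E\log\operatorname{vol}K(\xi)\to0,\qquad E\operatorname{Cov}(x\mid m,\theta)-E\operatorname{Cov}K(\xi)\to0, \tag{18}$$

where $\xi$ is the fractional part of $Ax+\theta$. Since $rR=h(x)-h(x\mid m,\theta)$, we also have

$$\mathcal L_\sigma=\tfrac12\log(2\pi eD)-\tfrac1rh(x\mid m,\theta). \tag{19}$$

With dither, $\xi$ is exactly uniform, so (18) and (19) give the stated limit. Apply (5) to $x/\sigma$, whose distortion $D/\sigma^2$ tends to zero. This yields $2\pi e\,G(A)\ge e/2$, which is part a).

For part b), let $V_\Delta$ be the minimum MSE in estimating $U$ from a dithered quantizer of step $\Delta$.

*Lemma 4:* There is an absolute constant $c>0$ such that $V_2-V_1\ge cV_1^{3/2}$ for every $U$ with a log-concave density.

*Proof:* Let $\omega^2=\operatorname{Var}U$. By [22, Sec. 5], $f\le1/\omega$ everywhere, and $f\ge c_0/\omega$ on some interval of length $c_0\omega$, where $c_0\in(0,1)$ is absolute. Put $\epsilon=\min(1,c_0\omega/4)$.

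For $b$ in the middle half of that interval, the probabilities $P_-$ and $P_+$ of $[b-1,b)$ and $[b,b+1)$ are both at least $c_0\epsilon/\omega$. The bound $f\le1/\omega$ then gives $c_1(b)-b\ge P_+\omega/2\ge c_0\epsilon/2$, while $c_1(b-1)\le b$. Nesting the two quantizers as in Lemma 3,

$$V_2-V_1=\frac12\int\frac{P_+P_-}{P_++P_-}\,[c_1(b)-c_1(b-1)]^2\,db\ \ge\ \frac{c_0^4\epsilon^3}{32}.$$

Since $V_1\le\min(1,\omega^2)$, the lemma follows. □

As $G$ is invariant under scaling, take $a_k=(r/n)\nu_k$ with $\|\nu_k\|=1$. Then $A'A=(r/n)I$. From (17), Jensen's inequality, and $\binom nr\le(en/r)^r$, we get $E\log\operatorname{vol}K\ge-r/2$. Thus $G(A)\le eq$, where $q=\operatorname{tr}Q(A)/r$, and it remains to bound $q$.

Let $A_k$ be obtained from $A$ by halving the rows with index greater than $k$. Then $A_n=A$ and $Q(A_0)=4Q(A)$. Passing from $A_{k-1}$ to $A_k$ refines one quantizer from step 2 to step 1 in the variable $a_k'x$. Given all other indices and dithers, this variable is log-concave. Apply Lemma 4 conditionally, average using Jensen's inequality, and let $\sigma\to\infty$ in (18). We obtain $Q(A_{k-1})\succeq Q(A_k)$ and

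$$a_k'[Q(A_{k-1})-Q(A_k)]a_k\ge c\,(a_k'Q(A_k)a_k)^{3/2}\ge c\,(a_k'Q(A)a_k)^{3/2}.$$

The trace of a positive semidefinite matrix $M$ is at least $\nu_k'M\nu_k$. By tightness, the average of $\nu_k'Q(A)\nu_k$ over $k$ is $q$. Summing over $k$ and using convexity,

$$3rq\ge c\,\frac rn\sum_k(\nu_k'Q(A)\nu_k)^{3/2}\ge c\,rq^{3/2}.$$

Hence $q\le9/c^2$, which proves b).

In the same normalization, least squares reconstruction has distortion $n/(12r)$. Part a) gives $\exp(\frac2rE\log\operatorname{vol}K)\le4\pi q\le36\pi/c^2$. These two facts give the lower bound on the least squares loss quoted in Section V.

## APPENDIX D
## PROOF OF THEOREM 4

For an integer vector $j$,

$$\big|Ee^{2\pi i\,j'\xi}\big|=\exp(-2\pi^2\sigma^2\|A'j\|^2). \tag{20}$$

Under the hypothesis of a), this tends to zero for every $j\ne0$, so $\xi$ converges in distribution to the uniform law. On the open cube, $\operatorname{Cov}K(\xi)$ is bounded and continuous, and $\log\operatorname{vol}K(\xi)$ is continuous and bounded above. Equations (18) and (19) then give $\liminf\mathcal L_\sigma\ge\frac12\log(2\pi e\,G(A))$. Part a) follows from Theorem 3a).

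Under the hypothesis of b), (20) shows only that each *pair* of components of $\xi$ becomes independent and uniform. We therefore use a second-moment argument. Let $Q=E\operatorname{Cov}(x\mid m)$. By (19) and the arithmetic–geometric mean inequality,

$$r\mathcal L_\sigma\ge\Gamma:=\tfrac12\log\det(2\pi eQ)-h(x\mid m).$$

The quantity $\Gamma$ is invariant under linear changes of coordinates. We choose coordinates, independently of $\sigma$, in which

$$a_k=\lambda_k\nu_k,\qquad\|\nu_k\|=1,\qquad\lambda_k>0,\qquad\sum_k\lambda_k\nu_k\nu_k'=I. \tag{21}$$

To find them, minimize $\sum_k\|Ma_k\|$ over matrices $M$ of determinant one. The minimum exists because the $a_k$ span $\mathbb R^r$, and the stationarity condition is (21) up to a scale factor [20]. In these coordinates $\sum_k\lambda_k=r$, and the source covariance is $\sigma^2$ times a fixed positive definite matrix.

The cells have bounded diameter, so $Q$ is bounded. Pass to a sequence of $\sigma$ along which $\mathcal L_\sigma$ tends to its lower limit and $Q$ converges. Let $q_1,\dots,q_r$ be the eigenvalues of the limit. Write $g_t=x+tz$ and $Q_t=E\operatorname{Cov}(x\mid m,g_t)$. Combining $g_t$ and $E[x\mid m]$ linearly shows that

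$$Q_t\preceq(Q^{-1}+t^{-2}I)^{-1}. \tag{22}$$

*Lemma 5:* For every $t>0$,

$$\frac1r\sum_i\log(1+t^2/q_i)\le\frac{2\pi t}{\sqrt3}.$$

*Proof:* By (22) and the maximum entropy property,

$$H(m\mid g_t)=h(x\mid g_t)-h(x\mid m,g_t)\ge\tfrac12\log\det(I+t^2Q^{-1})-o(1).$$

On the other hand, $H(m\mid g_t)\le\sum_kH(m_k\mid g_t)$. Given $g_t$, the variable $a_k'x$ is Gaussian. Its variance tends to $\lambda_k^2t^2$, and its mean becomes uniform modulo one. Thus $H(m_k\mid g_t)$ tends to $\Psi(1)$ for the law $N(0,\lambda_k^2t^2)$. By (12), this is at most $\pi\lambda_kt/\sqrt3$. Sum over $k$. □

*Lemma 6:* $\liminf\Gamma\ge\frac12\sum_i\log(1+\pi q_i/2)$.

*Proof:* We estimate $g_t-x$ by counting the thresholds that separate the two points. Define

$$u=\sum_k\nu_k\big(\lfloor a_k'g_t+\theta_k\rfloor-m_k\big)=\sum_k\nu_k\lfloor\xi_k+t\,a_k'z\rfloor,$$

which is a function of $(m,g_t)$.

For uniform $\xi_k$ and fixed $v$, the integer $\lfloor\xi_k+v\rfloor$ has mean $v$ and variance at most $|v|$. By (21), the difference $w=u-tz$ is a sum of $n$ bounded rounding terms. Pairwise asymptotic independence of the $\xi_k$ therefore gives

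$$E[wz']\to0,\qquad\lim E[ww']\preceq\sum_kE|t\,a_k'z|\,\nu_k\nu_k'=\beta tI,$$

where $\beta=\sqrt{2/\pi}$. The estimate $g_t-tu/(t+\beta)$ of $x$ has error $(\beta tz-tw)/(t+\beta)$. Hence, for each fixed $t$,

$$Q_t\preceq\left(\frac{\beta t^2}{t+\beta}+o(1)\right)I. \tag{23}$$

Now put

$$\Gamma(t)=\tfrac12\log\det\big(2\pi e(Q+t^2I)\big)-h(g_t\mid m).$$

For fixed $\sigma$, we have $\Gamma(t)\ge0$ and $\limsup_{t\to0}\Gamma(t)\le\Gamma$. The identities used in Appendix B give $\frac d{dt}h(g_t\mid m)=r/t-\operatorname{tr}Q_t/t^3$. Integrating the derivative of $\Gamma(t)$,

$$\Gamma\ge\int_0^\infty\operatorname{tr}\big[(Q^{-1}+t^{-2}I)^{-1}-Q_t\big]\frac{dt}{t^3}.$$

Evaluate the trace in an eigenbasis of $Q$. Every diagonal term is nonnegative by (22). We may therefore restrict the $i$th term to $t<q_i/\beta$ and apply Fatou's lemma with (23):

$$
\begin{aligned}
\liminf\Gamma&\ge\sum_i\int_0^{q_i/\beta}\left(\frac{q_it^2}{q_i+t^2}-\frac{\beta t^2}{t+\beta}\right)\frac{dt}{t^3}\\
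&=\sum_i\int_0^{q_i/\beta}\left(\frac1{t+\beta}-\frac t{q_i+t^2}\right)dt
=\frac12\sum_i\log\left(1+\frac{q_i}{\beta^2}\right).
\end{aligned}
$$

Since $\beta^2=2/\pi$, this is the claim. □

Finally, take $t=\sqrt3\,(\log5)/(2\pi)$, and put $v_i=\log(1+t^2/q_i)$ and $\alpha=\pi t^2/2$. By Lemma 5, the average of the $v_i$ is at most $\log5$. We have $\log(1+\pi q_i/2)=\chi(v_i)$, where

$$\chi(v)=\log\left(1+\frac\alpha{e^v-1}\right).$$

This function is decreasing on $v>0$. It is also convex, since its second derivative is

$$\frac{(\alpha-1)e^v}{(e^v-1+\alpha)^2}+\frac{e^v}{(e^v-1)^2}>0 .$$

Lemma 6 and Jensen's inequality give

$$\liminf\mathcal L_\sigma\ge\tfrac12\chi(\log5)=\frac12\log\left(1+\frac{3(\log5)^2}{32\pi}\right),$$

which proves b).
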